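# Optimal Failure Exponents of Population-Based Gradient Methods for High-Dimensional Non-convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient methods for non-convex optimization use randomness to escape saddle points, and so they can fail. Evolutionary gradient descent (EGD) counters this with a population of $N$ solutions, and its failure bound decreases geometrically in $N$. In this paper, we determine how far such a guarantee can be improved.

Consider any algorithm that makes $N$ exact value-and-gradient queries in each of $T$ iterations, and let $Q=NT$. Let $\kappa\propto\epsilon^{-1/2}$ be the normalized smoothness and $m\propto\epsilon^{-3/2}$ the normalized initial gap. Suppose that $\epsilon$ is small, the dimension satisfies $d/\log d\ge m$, and $T\gtrsim m\sqrt\kappa\log d$. We prove that the smallest worst-case probability of missing an $\epsilon$-second-order stationary point is

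$$\exp\Big(-\Theta\big(\max\{Q/\sqrt\kappa,\ Q^{3/2}/\sqrt{md}\}\big)\Big)$$

until $Q$ reaches the order of $md$, where it becomes zero. Thus geometric decay in $N$ is optimal only up to a threshold, beyond which the optimal exponent grows as $N^{3/2}$. If moreover $\epsilon\to0$, $Q=o(d)$ and $T\gg m\sqrt\kappa\log d$, the optimal exponent is $(2+o(1))Q/\sqrt\kappa$.

## 1 Introduction

A point with a small gradient can be a poor solution of a non-convex problem, because it may be a saddle point. The usual target is therefore an $\epsilon$-second-order stationary point. Perturbed gradient descent (PGD) reaches one in $\tilde O(\epsilon^{-2})$ iterations [Jin *et al.*, 2017], and accelerated methods need $\tilde O(\epsilon^{-7/4})$ [Carmon *et al.*, 2018; Royer *et al.*, 2020; Zhang and Li, 2021]. These guarantees hold with probability $1-\delta$, with a power of $\log(1/\delta)$ multiplying the running time.

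Xue *et al.* [2021] proposed EGD, which adds a population and a selection step to PGD. In their analysis the population buys reliability. EGD uses the same number of iterations as PGD, but its failure bound is $sq^N$, against $s^Nq^N$ for $N$ independent runs. Here $s$ bounds the number of saddle points met, and $q$ bounds the probability that one mutation fails. This raises two questions. What is the smallest failure probability that a population can achieve? How much of it is due to interaction between individuals?

The lower bounds known to us do not answer these questions. For first-order stationarity, the rate $\epsilon^{-7/4}$ is optimal [Zhou, 2026; Zhang *et al.*, 2026]. There are also lower bounds for parallel queries [Zhou *et al.*, 2025] and for a limited number of Hessian queries [Wu *et al.*, 2026]. However, that task can be solved deterministically at the same rates, so these results say nothing about failure under a larger budget. For a single saddle point, randomized methods need a number of queries logarithmic in $d$ [Simchowitz *et al.*, 2018], and deterministic methods need $\Omega(d)$ (see [Dragomir *et al.*, 2026]). We study the range between constant confidence and certainty.

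In this paper, we determine the optimal exponent $\log(1/\delta)$ up to constant factors, for small $\epsilon$, $d/\log d\ge m$ and $T\gtrsim m\sqrt\kappa\log d$. The iteration budget of EGD meets the condition on $T$.

| Number of queries $Q=NT$ | Optimal $\log(1/\delta)$ |
|---|---|
| $Q\lesssim md/\kappa$ | $\Theta(Q/\sqrt\kappa)$ |
| $md/\kappa\lesssim Q\le c\,md$ | $\Theta(Q^{3/2}/\sqrt{md})$ |
| $Q\ge C\,md$ | $\infty$ |

The lower bound on $\delta$ holds even if all queries are sequential and it suffices to visit a solution. The matching algorithm runs in $T$ parallel iterations and must name its solution. For $Q=o(d)$ and $T\gg m\sqrt\kappa\log d$, we also obtain the leading constant as $\epsilon\to0$. In that regime, independent runs are asymptotically optimal for visiting a solution. In the second row, interaction can multiply the exponent by $\Theta(\sqrt N)$.

Randomized Lanczos methods are known to fail with a probability exponentially small in the depth and block size [Kuczyński and Woźniakowski, 1992; Tropp, 2022]. Repeating such a test already attains the order in the first row for visiting a solution. Our contributions are the $3/2$ law, the lower bounds, and the sharp constant for outputting a solution.

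## 2 Background

We write $\|\cdot\|$ for the Euclidean and operator norms. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

**Assumption 1.** *The function $f:\mathbb R^d\to\mathbb R$ has an $\ell$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, and $f(0)-\inf f\le\Delta$.*

**Definition 1.** *A point $x$ is an $\epsilon$-second-order stationary point if $\|\nabla f(x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{\rho\epsilon}$.*

Define

$$\kappa=\ell/\sqrt{\rho\epsilon},\qquad m=\Delta\sqrt\rho/\epsilon^{3/2}.$$

Replacing $f$ by $\sqrt\rho\,\epsilon^{-3/2}f(\sqrt{\epsilon/\rho}\,x)$, we assume from now on that $\epsilon=\rho=1$, $\ell=\kappa$ and $\Delta=m$. A point satisfying Definition 1 is called a *solution*. For fixed $\ell,\rho,\Delta$, the condition $C\le\kappa\le m$ holds for all small $\epsilon$.

Taylor's theorem gives two facts about $H=\nabla^2f(x)$.

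- **(T1)** If $\|w\|=1$ and $w^\top Hw\le-\theta<0$, then one of $x\pm\theta w$ lowers $f$ by at least $\theta^3/3$.
- **(T2)** For $\xi>0$, the vector $(\nabla f(x+\xi w)-\nabla f(x))/\xi$ is within $\xi\|w\|^2/2$ of $Hw$. Thus one further query gives $Hw$ to any prescribed accuracy.

### 2.1 Population-Based Algorithms

An $(N,T)$-algorithm runs for $T$ iterations. In each, it chooses $N$ points and receives the exact values and gradients there. It then outputs a point. Its choices are arbitrary measurable functions of a random seed and the earlier answers. Only queries are counted.

**Definition 2.** *Let $\delta_{\rm out}(N,T)$ be the probability that the output is not a solution, maximized over $f$ satisfying Assumption 1 and minimized over $(N,T)$-algorithms. Define $\delta_{\rm find}(N,T)$ in the same way, for the event that neither the output nor any query is a solution.*

Clearly $\delta_{\rm find}\le\delta_{\rm out}$. We will bound $\delta_{\rm out}$ from above and $\delta_{\rm find}$ from below.

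### 2.2 Evolutionary Gradient Descent

EGD runs gradient descent on $N$ individuals and mutates them once all gradients are small. It then replaces poor individuals that did not escape by the best one. We quote its guarantee in our units, for comparison only.

**Theorem 1.** *[Xue et al., 2021] Let $\iota=C\log(d\ell\Delta/(\rho\epsilon\delta))$, and let all individuals use the mutation radius of PGD. After $O(m\kappa\iota^4)$ iterations, EGD fails to find a solution with probability at most $sq^N$, where $s=100m\iota^3$ and $q=400\kappa\sqrt{d/\pi}\,\iota^22^{-\iota}$.*

The exponent of this bound is $O(N\iota)$.

### 2.3 Wishart Matrices

Let $X$ be an $n\times r$ matrix of independent standard Gaussians, and let $\mathcal W_n(r)$ be the law of $XX^\top$. For $r\ge n$, its density is proportional to $(\det W)^{(r-n-1)/2}e^{-\operatorname{tr}W/2}$. Its determinant is then a product of independent variables $\chi^2_r,\dots,\chi^2_{r-n+1}$. For $r\ge n$ and $x\ge0$, the extreme singular values satisfy [Davidson and Szarek, 2001]

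$$\Pr[s_{\max}(X)>\sqrt r+\sqrt n+x]\le e^{-x^2/2},\qquad \Pr[s_{\min}(X)<\sqrt r-\sqrt n-x]\le e^{-x^2/2}.\tag{1}$$

We also use one step of the Bartlett decomposition. Let $W\sim\mathcal W_n(r)$ with any $r\ge2$. In any fixed orthonormal basis,

$$W=\begin{pmatrix}\pi&\sqrt\pi\,\zeta^\top\\ \sqrt\pi\,\zeta&\zeta\zeta^\top+W'\end{pmatrix},\tag{2}$$

where $\pi\sim\chi^2_r$, $\zeta\sim\mathcal N(0,I_{n-1})$ and $W'\sim\mathcal W_{n-1}(r-1)$ are independent. Braverman *et al.* [2020] used this structure to analyze adaptive matrix-vector queries.

## 3 The Filtered EGD Algorithm

The proposed algorithm, filtered EGD (FEGD), keeps one current point. While the gradient is large, it descends deterministically. When the gradient is small, the population searches for negative curvature.

The descent step is a Chebyshev variant of the capped conjugate gradient step of Royer *et al.* [2020].

**Lemma 1.** *Let $\kappa\ge2$ and $\|\nabla f(x)\|>1$. With $O(\sqrt\kappa\log\kappa)$ queries, one can deterministically find $x'$ with $\|x'-x\|\le1$ such that either $f(x')\le f(x)-1/200$, or $f(x')\le f(x)$ and $\|\nabla f(x')\|\le1$.*

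*Proof.* Let $g=\nabla f(x)$ and $H=\nabla^2f(x)$. If $\|g\|\ge\kappa$, take $x'=x-g/\|g\|$.

Otherwise put $r_0=1/(20\kappa)$. Take a rescaled Chebyshev polynomial $p$ of degree $O(\sqrt\kappa\log\kappa)$ with $p(0)=1$ and $|p|\le r_0/(3\kappa^{3/2})$ on $[1/2,\kappa+1]$. Let $r=p(H+I)g$ and $s=\bar p(H+I)g$, where $\bar p(\lambda)=(p(\lambda)-1)/\lambda$. Then

$$g+(H+I)s=r,\qquad r^\top(H+I/2)r\le r_0^2/4.$$

If $\|r\|\ge r_0$, then $r^\top Hr\le-\|r\|^2/4$, and (T1) gives a decrease of $1/192$. If $\|r\|<r_0$, then $\|s\|\ge(1-r_0)/(2\kappa)\ge9r_0$. If in addition $s^\top Hs\le-\|s\|^2/4$, we apply (T1) along $s$.

In the remaining case, let $\tau=\min\{1,1/(2\|s\|)\}$. Then

$$f(x+\tau s)-f(x)\le\tau r^\top s-\tau\|s\|^2-(\tau-\tfrac{\tau^2}2)s^\top Hs+\tfrac16\|\tau s\|^3\le\tau\|s\|^2\big(\tfrac19-1+\tfrac14+\tfrac1{12}\big)\le-\tfrac12\tau\|s\|^2.$$

If $\|s\|>1/2$, the decrease is at least $1/8$. Otherwise it is at least $40r_0^2$, and $\|\nabla f(x+s)\|\le\|r-s\|+\|s\|^2/2<0.7$.

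Thus one of five candidate points works, with a slack depending only on $\kappa$. Any vector normalized in forming that candidate has norm at least $r_0$. It therefore suffices to compute $r$ and $s$ accurately enough by (T2), and to query the candidates. □

Let Descend$(x)$ repeat Lemma 1 until the gradient norm is at most 1.

At a point $x$ with Hessian $H$, the population works with

$$A=P^{-1/2}(H+\eta I)P^{-1/2},$$

where $\eta\in(0,1/100]$ is a parameter. There are two modes.

- **Plain mode.** Set $P=(\kappa+1)I$ and $\alpha=(1-\eta)/(\kappa+1)$.
- **Shared mode, with parameter $k\ge2$.** The population jointly computes a symmetric matrix $B$ within $1/4$ of the Hessian, in $\lceil d/N\rceil$ iterations. It recomputes $B$ only when $x$ is farther than $k-1$ from the point where $B$ was computed, so $\|B-H\|\le k$. Set $P=B_++(k+1)I$ and $\alpha=\eta/k$, where $B_+$ is the positive part of $B$.

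Reusing an old Hessian is the idea behind [Doikov *et al.*, 2023; Adil *et al.*, 2025]. Here it makes each mutation more reliable.

**Lemma 2.** *In both modes $A\preceq I$, and $\lambda_{\min}(H)<-1$ implies $\lambda_{\min}(A)\le-\alpha$.*

*Proof.* The plain mode is immediate. In the shared mode, $H+\eta I\preceq B+(k+1)I\preceq P$. It remains to find a unit $u$ with $u^\top Hu\le-1$ and $u^\top Pu\le4k$. If $\lambda_{\min}(B)<-2k$, a bottom eigenvector of $B$ works. Otherwise $B_+\preceq B+2kI\preceq H+3kI$, and a bottom eigenvector of $H$ works. □

Let $p(\lambda)=C_L(1-2\lambda)$, where $C_L$ is the Chebyshev polynomial of degree $L$. Let $G$ be the total number of generations, and let $R=\lceil4/\eta^2\rceil$. Define the thresholds

$$\theta_j=0\quad(j\le R),\qquad \theta_j=\alpha\Big(1-\eta+\frac{\eta j}{G+1}\Big)\quad(R<j\le G+1).$$

**Algorithm 1** FEGD algorithm

**Parameter**: $\eta$, mode, degree $L$, number $G$ of generations
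**Process**:

1. Set $x\leftarrow$ Descend$(0)$.
2. Choose $P$ at $x$. Draw a fresh $d\times NG$ standard Gaussian matrix $Z$, and let $Z_j$ denote its first $Nj$ columns. Set $j\leftarrow0$.
3. If $G$ generations have been run in total, output $x$. Otherwise start a generation and set $j\leftarrow j+1$.
4. *Mutation.* Each individual takes one new column $z$ of $Z_j$ and computes $p(A)z$ and $Ap(A)z$.
5. *Crossover.* Form $\Gamma_j=Z_j^\top p(A)(A+\theta_jI)p(A)Z_j$. If its computed smallest eigenvalue exceeds $-2$, go to line 3.
6. *Selection.* Let $u$ be the corresponding unit eigenvector and $w=P^{-1/2}p(A)Z_ju$. Let $x'$ be the better of $x\pm\eta w/\|w\|$. Set $x\leftarrow$ Descend$(x')$ and go to line 2.

A generation costs $L+1$ iterations. We say that it *escapes* if it reaches line 6.

Products are computed by (T2). Let $\tilde X$ be the computed value of $p(A)Z_j$. Since $Z$ is known in advance and $\|A\|\le\kappa+1$, we can choose the accuracy so that both the computed symmetric matrix in line 5 and $\tilde X^\top(A+\theta_jI)\tilde X$ are within $1/2$ of $\Gamma_j$. The following then hold with certainty.

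- If generation $j$ does not escape, then $\Gamma_j\succeq-3I$.
- If it escapes, then $\lambda_{\min}(A)<-\theta_j$ and $w^\top Hw<-\eta\|w\|^2$. By (T1), $f$ decreases by at least $\eta^3/3$.

## 4 Theoretical Analysis

### 4.1 Upper Bound

**Theorem 2.** *For every $\eta\in(0,1/100]$ there are $c,C>0$, depending only on $\eta$, with the following property. If $1/\eta\le\kappa\le m$ and $T\ge Cm\sqrt\kappa\log(md)$, then*

$$\delta_{\rm out}(N,T)\le\exp\Big(-\max\Big\{(2-24\eta)\frac Q{\sqrt\kappa},\ c\,\frac{Q^{3/2}}{\sqrt{md}}\Big\}\Big).$$

*If also $Q\ge Cmd$, then $\delta_{\rm out}(N,T)=0$.*

The main danger is a late escape. The algorithm could spend most of its budget at a point with borderline curvature, leave it, and stop at a barely tested saddle point. The next lemma shows that late escapes are unlikely for every spectrum.

Put $h=2L\sqrt\alpha$, $D=(2d+8h)NG$ and $q_0=e^{-(1-6\eta)hN}$.

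**Lemma 3.** *Suppose that $\alpha\le\eta$, $G>R$ and*

$$e^{\eta h/2}\ge20(G+1)D/(\eta^2\alpha).\tag{3}$$

*Condition on the history before $Z$ is drawn in line 2. For $j\le G$, the probability of escaping exactly at generation $j$ is at most $q_0^{j-R-1}$. If $\lambda_{\min}(H)<-1$, the probability of no escape in the first $j$ generations obeys the same bound.*

*Proof.* We prove the following claim. If $R<j\le G$ and $\lambda_{\min}(A)\le-\theta_{j+1}$, then the first $j$ generations contain no escape with probability at most $q_0^j$.

The claim implies the lemma. Both assertions are trivial for $j\le R+1$. An escape at a later generation $j$ requires $\lambda_{\min}(A)<-\theta_j$, so the claim applies with $j-1$. The second assertion follows from Lemma 2 and $\theta_{j+1}\le\alpha$.

We have $|p|\le1$ on $[0,1]$, and $p(-s)=\cosh(2L\operatorname{arsinh}\sqrt s)$ increases in $s\ge0$. Hence

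$$\tfrac12e^{(1-\eta)h\sqrt s}\le p(-s\alpha)\le e^{h\sqrt s}\qquad(0\le s\le1).$$

The Chernoff bound $\Pr[\chi^2_r>2r+4x]\le e^{-x}$ shows that $\|Z\|_F^2\le D$, except with probability $e^{-2hNG}$. We bound the probability that $\|Z\|_F^2\le D$ and there is no escape.

Work in an eigenbasis of $A$, with eigenvalues $\lambda_1\le\lambda_2\le\cdots$. Let $K\ge1$ be the number of eigenvalues below $-\eta^2\alpha$.

*Case $K>\eta Nj$.* Since $\Gamma_R\succeq-3I$, every column $z$ of $Z_R$ satisfies $\sum_i\lambda_ip(\lambda_i)^2z_i^2\ge-3$. The positive terms sum to at most $D$. So for $i\le K$,

$$z_i^2\le\frac{4(D+3)}{\eta^2\alpha}e^{-\eta h}\le e^{-\eta h/2}.$$

These are $KNR$ independent Gaussian entries. The probability is therefore at most $e^{-\eta hKNR/4}\le e^{-hNj}$.

*Case $K\le\eta Nj$.* Project the first row of $Z_j$ onto the orthogonal complement of rows $2,\dots,K$. Write the result as $\xi u$, with $\|u\|=1$ and $\xi\ge0$. Then $\xi^2\sim\chi^2_{Nj-K+1}$, and

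$$-3\le u^\top\Gamma_ju\le-\frac{\eta\alpha}{4(G+1)}e^{2(1-2\eta)h}\xi^2+2e^{2\eta h}D.$$

By (3), $\xi\le e^{-(1-4\eta)h}$. Since $\Pr[\chi^2_r\le x^2]\le x^r$, this has probability at most $e^{-(1-5\eta)hNj}$.

In both cases the total is at most $2e^{-(1-5\eta)hNj}\le q_0^j$. □

*Proof of Theorem 2.* First consider a deterministic method. After each call of Descend, compute $B$ within $1/4$ of the Hessian. If $\lambda_{\min}(B)\ge-3/4$, stop at a solution. Otherwise apply (T1) with $\theta=1/2$, and call Descend again. This takes $O(md/N+m\sqrt\kappa\log\kappa)$ iterations. Hence $\delta_{\rm out}=0$ when $Q\ge C_1md$, for an absolute constant $C_1$.

Now let $Q<C_1md$. The remaining constants may depend on $\eta$. Run FEGD with

$$L=\lceil C_2\log(md)/\sqrt\alpha\rceil,\qquad G=\lfloor(1-\eta)T/(L+1)\rfloor.$$

In the shared mode take $k=\lceil C_3md/Q\rceil$ with $C_3\ge2C_1$. We use this mode only if $k\le\kappa$.

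In both modes $\eta/\kappa\le\alpha\le\eta$, so the right side of (3) is $O((md)^3(1+h))$. Thus (3) and $L\ge1/\eta$ hold for large $C_2$.

Line 2 is executed at most $s_{\max}=1+3m/\eta^3$ times. So the current point makes $O(m)$ moves, each of length at most 1. These cost $O(m\sqrt\kappa\log\kappa)$ iterations. In the shared mode, $B$ is computed $O(m/k)$ times, which costs $O(T/C_3+m)$ iterations. For large $C_3$ and $C$, these costs total at most $\eta T$, so FEGD respects its budget. For large $C$ we also have $\eta G\ge(R+1)s_{\max}$.

There are at most $2^G$ choices for the set of generations that escape. Fix one. It determines the numbers $j_1,\dots,j_s$ of generations spent at successive points, where $s\le s_{\max}$ and $\sum_ij_i=G$.

The output always has gradient norm at most 1. By Lemma 3 and successive conditioning, the probability that this choice occurs and the output is not a solution is at most $q_0^{G-(R+1)s}\le q_0^{(1-\eta)G}$. Therefore

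$$\delta_{\rm out}\le2^Gq_0^{(1-\eta)G}\le e^{-(1-8\eta)hNG}\le e^{-2(1-11\eta)\sqrt\alpha\,Q},$$

where we used $2\le e^{\eta h}$ and $LG\ge(1-3\eta)T$.

In the plain mode, $\sqrt\alpha\ge(1-\eta)/\sqrt\kappa$, which gives the first term. In the shared mode, $\sqrt\alpha=\Omega(\sqrt{Q/(md)})$, which gives the second. If $k>\kappa$, the second term already follows from the first. □

### 4.2 Lower Bound

**Theorem 3.** *There are absolute constants $c,C>0$ such that, if $C\le\kappa\le\min\{m,d\}$ and $Q\le c\,d\min\{m,d/\log d\}$, then*

$$\delta_{\rm find}(N,T)\ge\frac14\exp\Big(-C\max\Big\{\frac Q{\sqrt\kappa},\ \frac{Q^{3/2}}{\sqrt{md}}\Big\}\Big).$$

A single saddle point cannot prove this, because about $d$ queries reveal its Hessian. We use a sequence of about $1+Q/d$ saddle points, with independent Hessians acting on the same coordinates. Replacing a Hessian of norm $k$ consumes $O(k)$ of the initial gap, so we can afford $k\approx\min\{\kappa,md/Q\}$. Each saddle point then withstands $t\lesssim d$ queries with probability $\Omega(e^{-O(t/\sqrt k)})$.

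**One saddle point.** Fix an integer $b\ge1$, and let $\mathbb P_0=\mathcal W_n(n+2b-1)$. Let $\mathbb P_1$ be the law of $\Pi XX^\top\Pi$, where $X$ is an $n\times(n+2b)$ standard Gaussian matrix and $\Pi$ projects onto an independent uniformly random hyperplane. A matrix drawn from $\mathbb P_1$ is always singular.

**Lemma 4.** *Let a deterministic algorithm adaptively request $t\le n-2$ products $Wy$. Every event $E$ determined by the answers satisfies*

$$\mathbb P_1(E)\ge(1-t/n)^b\,\mathbb P_0(E).$$

*Proof.* We may assume that the queries are orthonormal. We compare both laws with $\mathbb P_*=\mathcal W_n(n-1)$. Write

$$\mu_r=\mathbb E(\chi^2_r)^b=r(r+2)\cdots(r+2b-2).$$

For a positive semidefinite matrix of corank one, let $\operatorname{pdet}$ denote the product of its nonzero eigenvalues.

The laws $\mathbb P_*$ and $\mathbb P_1$ are orthogonally invariant. Their nonzero eigenvalues are distributed as those of $\mathcal W_{n-1}(n)$ and $\mathcal W_{n-1}(n+2b)$, respectively. By Section 2.3,

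$$\frac{d\mathbb P_1}{d\mathbb P_*}(W)=\frac{\operatorname{pdet}(W)^b}{\mu_2\cdots\mu_n}.\tag{4}$$

Apply (2) repeatedly, each time with the new query as the first basis vector. The answers are equivalent to pairs $(\pi_j,\zeta_j)$, $j\le t$. Under $\mathcal W_n(r)$ and given the past, $\pi_j\sim\chi^2_{r-j+1}$, and $\zeta_j$ is an independent standard Gaussian vector. Given all answers, the final Schur complement $W^{(t)}$ has law $\mathcal W_{n-t}(r-t)$. Comparing chi-square densities gives

$$\mathbb P_0(E)=\frac{\mathbb E_*[\mathbf 1_E\prod_j\pi_j^b]}{\mu_{n-t}\cdots\mu_{n-1}}.\tag{5}$$

Now $\operatorname{pdet}(W)$ is the sum of the principal minors of order $n-1$, all of which are nonnegative. In a basis starting with the queries, keep only the minors containing the first $t$ indices. This gives

$$\operatorname{pdet}(W)\ge\pi_1\cdots\pi_t\operatorname{pdet}(W^{(t)}).$$

Under $\mathbb P_*$, the conditional mean of $\operatorname{pdet}(W^{(t)})^b$ is $\mu_2\cdots\mu_{n-t}$. So (4) and (5) yield $\mathbb P_1(E)\ge(\mu_{n-t}/\mu_n)\mathbb P_0(E)$. Finally,

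$$\frac{\mu_{n-t}}{\mu_n}=\prod_{i=0}^{b-1}\Big(1-\frac t{n+2i}\Big)\ge(1-t/n)^b.\qquad\square$$

**A sequence of saddle points.** Revealing hidden directions one at a time follows Carmon *et al.* [2020]. Wu *et al.* [2026] embed successive Wishart tasks in a smooth function, for first-order stationarity at constant confidence. Our function must remain valid on exponentially rare events, so we make it valid for all bounded singular positive semidefinite matrices, with no spectral gap.

Let $k$ be large. Take singular $n\times n$ matrices $0\preceq W_i\preceq kI$ and unit vectors $v_i\in\mathbb R^r$, for $i=1,\dots,M$. The variables are a clock $\tau\in\mathbb R$, a vector $y\in\mathbb R^n$, and blocks $z_1,\dots,z_M\in\mathbb R^r$. The clock selects which $W_i$ acts on $y$. A direction of low curvature for $W_i$ reveals $v_i$, and moving $z_i$ along $v_i$ lets the clock advance.

Fix a smooth nondecreasing function $S$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$, and $S'\ge1$ wherever $S\in[1/4,3/4]$. Put $\bar S=1-S$ and

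$$\phi(x)=\int_0^x(2S(s)-1)\,ds,\qquad J_{a,a'}(x)=\int_{-\infty}^x\big(S(s-a+1)-S(s-a')\big)\,ds.$$

The ramp $J_{a,a'}$ vanishes below $a-1$ and is constant above $a'+1$. Its slope lies in $[0,1]$ and equals 1 on $[a,a']$. With $\tau_i=8k(i-1)$, define

$$a_i=2\langle v_i,z_i\rangle-\sqrt{1+\|z_i\|^2},\qquad \sigma_i=S(a_i/k-1)\ \ (0<i<M),\qquad\sigma_0=1,\quad\sigma_M=0,$$

$$\beta_i=\bar S(|\tau-\tau_i|/k-1),\qquad\gamma_i=\bar S(|\tau-\tau_i|/k-2),\qquad\omega=\bar S(\|y\|^2/k^2-1),$$

$$\psi=kJ_{0,1}(\|y\|^2/k),\qquad g_i=S\Big(\frac{4\|y\|^2-y^\top W_iy}k-1\Big)\,\bar S\Big(\frac{\|y\|^2}k-2\Big).$$

The hard function is

$$F=K_1U+Y-V+\sum_{i=1}^M\Big(\sqrt{1+\|z_i\|^2}-K_2J_{1,2k}(a_i)\Big),$$

where

$$U=\sum_{i=1}^M(\sigma_{i-1}-\sigma_i)\phi(\tau-\tau_i)=\phi(\tau)+\sum_{i=1}^{M-1}\sigma_i\big[\phi(\tau-\tau_{i+1})-\phi(\tau-\tau_i)\big],$$

$$Y=\frac{k+1}2\|y\|^2-\frac\omega2\sum_{i=1}^M\sigma_{i-1}\gamma_i\,y^\top(kI-W_i)y,$$

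$$V=\sum_{i=1}^M\sigma_{i-1}\beta_i\big(\psi+2g_iJ_{-2,1}(a_i)\big).$$

**Lemma 5.** *There are absolute constants $K_1,K_2,k_0,C_0$ such that the following hold for $k\ge k_0$.*

*(a) $\|\nabla^2F\|\le C_0k$, $\|\nabla^3F\|\le C_0$, and $F(0)-\inf F\le C_0Mk$.*

*(b) Every point with $\|\nabla F\|\le1/20$ and $\nabla^2F\succeq-I/4$ has $a_M>0$.*

*Proof.* (a) Let $j\in\{1,2,3\}$. The $j$-th derivative of $a_i$ is $O((1+\|z_i\|)^{1-j})$. Where $\sigma_i$ is not locally constant, $\|z_i\|\ge a_i\ge k$. So the $j$-th derivatives of $\sigma_i,\beta_i,\gamma_i,\omega$ are $O(k^{-j})$.

On the support of $\omega$, the form $y^\top(kI-W_i)y$ is $O(k^3)$, and its $j$-th derivative is $O(k^{3-j})$. Also $0\le\psi\le2k$, and the $j$-th derivative of $\psi$ is $O(k^{1-j/2})$.

On the support of $g_i$, we have $\|y\|^2\le3k$ and $\|W_iy\|^2\le k\,y^\top W_iy\le12k^2$. So the first three derivatives of $g_i$ are $O(1)$.

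Each bracket in $U$ is at most $8k$ in absolute value and has $O(1)$ derivatives. It is locally constant outside $[\tau_i,\tau_{i+1}+1]$.

By the product rule, each summand of $F$ has second derivative $O(k)$ and third derivative $O(1)$. Near any point, only $O(1)$ summands depend on $(\tau,y)$. Each other summand depends on at most one block $z_i$, with $O(1)$ summands per block. The bounds therefore do not grow with $M$.

Finally $F(0)\le M$, and $Y\ge0$ gives $F\ge-O(Mk)$.

(b) Consider such a point. The implicit constants below depend only on $S$. We choose $K_1$, then $K_2$, then $k_0$, each sufficiently large.

*Step 1: $\|y\|^2<2k$.* The $\gamma_i$ have disjoint supports and $\langle y,\nabla\omega\rangle\le0$. Hence

$$\langle y,\nabla_yY\rangle\ge\|y\|^2.\tag{6}$$

If $\|y\|^2\ge2k$, then $\nabla\psi=0$, so $\|\nabla_yF\|\ge\|y\|-O(1)>1$.

*Step 2: no $a_i$ lies in $[1,2k]$.* Differentiate in $z_i$ along $v_i$. The derivative of $a_i$ lies in $[1,3]$. The terms $Y$ and $-V$ are nonincreasing in $a_i$, and $U$ contributes $O(1)$. So if $a_i\in[1,2k]$, the derivative of $F$ is at most $O(K_1)+1-K_2<-1$.

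It follows that each $\sigma_i$ is locally constant and equals 0 or 1.

*Step 3: for some $i$, $\tau\in[\tau_i,\tau_i+1]$, $\sigma_{i-1}=1$ and $\sigma_i=0$.* We have $\partial_\tau V=O(1)$. Wherever some $\gamma_i'\ne0$, all $\beta_j$ vanish, and (6) gives $\|y\|\le1$. Thus $\partial_\tau Y=O(1)$ as well. For large $K_1$, it follows that $|\partial_\tau U|\le1/2$.

By telescoping, $\partial_\tau U=\pm1$ unless $\tau\in[\tau_i,\tau_i+1]$ for some $i$ with $\sigma_{i-1}\ne\sigma_i$. In that case

$$\partial_\tau U=(\sigma_{i-1}-\sigma_i)\big(2S(\tau-\tau_i)-1\big).$$

Hence $S(\tau-\tau_i)\in[1/4,3/4]$. All $\beta_j,\gamma_j$ are locally constant there. If $\sigma_{i-1}=0$ and $\sigma_i=1$, then $\partial_\tau^2F\le-2K_1$, which is excluded.

*Step 4: $g_i=1$.* Locally, the part of $F$ depending on $y$ is

$$\tfrac12y^\top(I+W_i)y-\psi-2J_{-2,1}(a_i)\,g_i.$$

Let $u$ be a unit null vector of $W_i$. Along $u$, the form $y^\top W_iy$ is constant, so $g_i$ varies only through $\|y\|^2/k$. By Step 1, $\partial_u^2g_i=O(1/k)$. If $\|y\|^2<k$, then $\partial_u^2F=-1+O(1/k)<-1/4$. Hence $k\le\|y\|^2<2k$.

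Taking the inner product of $\nabla_yF$ with $y$ now gives

$$y^\top W_iy\le\|y\|^2+O(\|y\|)\le2\|y\|^2.$$

Both factors of $g_i$ therefore equal 1.

*Step 5: $a_i>2k$.* Let $\tilde z=z_i/\sqrt{1+\|z_i\|^2}$. By the previous steps,

$$\nabla_{z_i}F=(1+\lambda)\tilde z-2\lambda v_i,\qquad\lambda=K_2J_{1,2k}'(a_i)+2J_{-2,1}'(a_i)\ge0.$$

If $a_i\in[-2,1]$, then $\lambda\ge2$ and $\langle v_i,\nabla_{z_i}F\rangle\le1-\lambda\le-1$, which is excluded.

Suppose that $a_i<-2$, so that $\langle v_i,\tilde z\rangle<1/2$. The gradient bound puts $\tilde z$ within $1/20$ of a nonnegative multiple of $v_i$. Hence $\|\tilde z\|<0.6$ and $\langle v_i,\tilde z\rangle\ge-1/20$. Then

$$a_i=\frac{2\langle v_i,\tilde z\rangle-1}{\sqrt{1-\|\tilde z\|^2}}\ge-\frac{1.1}{0.8}>-2,$$

a contradiction.

With Step 2, this gives $a_i>2k$. If $i<M$, then $\sigma_i=1$, contrary to Step 3. So $i=M$. □

*Proof of Theorem 3.* Set

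$$n=\lfloor d/2\rfloor,\quad r=\lceil24\log d\rceil,\quad t=\min\{Q+1,\lfloor n/2\rfloor\},\quad M=\lceil(Q+1)/t\rceil,\quad k=c_0\min\{\kappa,m/M\},$$

where $c_0$ is a small absolute constant. Then $M\le1+10Q/d$ and $Mt\le3Q$. Since $\kappa\le m$,

$$k\ge\frac{c_0}{11}\min\{\kappa,md/Q\}.\tag{7}$$

For suitable $c$ and $C$, the hypotheses give $\max\{k_0,10^4\}\le k\le n$, $1+n+Mr\le d$ and $Mt\le d^2$.

Let $\nu=\max\{5,4C_0\}$ and $f(x)=4\nu^2F(x/\nu)$, ignoring any unused coordinates. By Lemma 5(a), $f$ satisfies Assumption 1 when $c_0$ is small. By Lemma 5(b), each solution of $f$ corresponds to a point with $a_M>0$.

Fix the seed of the algorithm. List its queries sequentially, append its output, and pad the list to $Mt$ queries to $F$. Divide them into $M$ phases of $t$ queries.

Let $b=\lceil15n/\sqrt k\rceil$. Independently for each $i$, draw $W_i$ as $k/(25n)$ times a sample of $\mathbb P_1$, and draw $v_i$ uniformly from $\{\pm r^{-1/2}\}^r$.

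Let $F_i$ be obtained from $F$ by setting to zero $g_i$, and also $\sigma_j$ and $J_{1,2k}(a_j)$ for all $j\ge i$. It has three properties.

- It depends only on $W_1,\dots,W_i$ and $v_1,\dots,v_{i-1}$.
- Its value and gradient at a point depend on $W_i$ only through $W_iy$.
- It equals $F$ near any point with $y^\top W_iy\ge4\|y\|^2$ and $a_j<0$ for all $j\ge i$.

Consider the simulated run in which phase $i$ is answered by $F_i$. Let $E_i$ be the event that:

1. $\|W_i\|\le k$;
2. every query of phase $i$ satisfies $y^\top W_iy\ge4\|y\|^2$;
3. every query of phases $1,\dots,i$ satisfies $\langle v_i,z_i\rangle\le\|z_i\|/2$, and hence $a_i<0$.

On $\bigcap_iE_i$, the instance is valid, and by induction the simulated run is the real run. No query has $a_M>0$, so the algorithm fails.

Condition on $(W_j,v_j)_{j<i}$, which determines the earlier phases and $E_1,\dots,E_{i-1}$. Phase $i$ is then an adaptive algorithm making $t$ products with $W_i$.

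Since $k\ge10^4$ and $k\le n$,

$$\sqrt{n+2b-1}\ge\sqrt n+12\sqrt{n/k}\ge\sqrt n+10\sqrt{n/k}+2.$$

If $\mathbb P_1$ were replaced by $\mathbb P_0$, then (1) would give $W_i\succeq4I$ with probability at least $3/4$. By Lemma 4, item 2 therefore has probability at least

$$\tfrac34(1-t/n)^b\ge\tfrac34e^{-32t/\sqrt k}.$$

By (1), item 1 fails with probability at most $e^{-2n}\le\frac14e^{-32t/\sqrt k}$.

The vector $v_i$ is independent of $W_i$ and of phases $1,\dots,i$. By Hoeffding's inequality, item 3 fails with conditional probability at most $Mt\,e^{-r/8}\le1/2$.

Thus $E_i$ has conditional probability at least $\frac14e^{-32t/\sqrt k}$, and

$$\Pr\Big[\bigcap_iE_i\Big]\ge4^{-M}e^{-96Q/\sqrt k}\ge\tfrac14e^{-110Q/\sqrt k}.$$

This holds for every seed. By averaging, some fixed valid instance makes the randomized algorithm fail with at least this probability. The theorem follows from (7). □

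Combining Theorems 2 and 3 gives the main result.

**Corollary 1.** *Let $C\le\kappa\le m\le d/\log d$ and $T\ge Cm\sqrt\kappa\log d$. If $Q\le c\,md$, then $\log(1/\delta_{\rm find})$ and $\log(1/\delta_{\rm out})$ are both*

$$\Theta\big(\max\{Q/\sqrt\kappa,\ Q^{3/2}/\sqrt{md}\}\big).$$

*If $Q\ge Cmd$, both probabilities are zero.*

### 4.3 The Leading Constant

**Theorem 4.** *Consider a sequence of parameters with $\kappa\to\infty$, $\kappa\le m$, $T/(m\sqrt\kappa\log(md))\to\infty$ and $Q/d\to0$. Then $\log(1/\delta_{\rm find})$ and $\log(1/\delta_{\rm out})$ both equal $(2+o(1))Q/\sqrt\kappa$.*

*Proof.* Theorem 2, with $\eta$ arbitrarily small, gives one direction.

For the other, fix a small $\eta>0$. Take $n=d$, $t=Q+1$ and $b=\lceil2(1+5\eta)d/\sqrt\kappa\rceil$. Scale the matrices of Lemma 4 by $\kappa/(4(1+3\eta)d)$, and call the result $W$. Since $b/d\to0$ and $d/\kappa\to\infty$, (1) eventually gives

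$$\mathbb P_0[W\succeq(1+2\eta)I]\ge\tfrac34,\qquad\mathbb P_1[\|W\|>(1-\eta/2)\kappa]\le e^{-\eta^2d/2}.$$

Draw $W$ under $\mathbb P_1$ and set

$$f(y)=\tfrac12y^\top Wy-\frac{1+\eta}{\eta^2}J_{0,1}\big(\eta^2\|y\|^2/2\big).$$

The second term has size $O(\eta^{-2})$, Hessian $O(1)$ and third derivative $O(\eta)$. So $f$ eventually satisfies Assumption 1 whenever $\|W\|\le(1-\eta/2)\kappa$. Each query is answered by one product $Wy$.

Suppose that $y^\top Wy\ge(1+2\eta)\|y\|^2$. Then $\|\nabla f(y)\|\ge\eta\|y\|$. So either the gradient norm exceeds 1, or $\|y\|\le1/\eta$. In the latter case, the Hessian $W-(1+\eta)I$ has the eigenvalue $-(1+\eta)$. Thus $y$ is not a solution.

Lemma 4 and averaging now give

$$\delta_{\rm find}\ge\tfrac34(1-t/d)^b-e^{-\eta^2d/2}=\exp\big(-(2+10\eta+o(1))Q/\sqrt\kappa\big).$$

Letting $\eta\to0$ completes the proof. □

We now compare with Theorem 1. At the budget $T=\Theta(m\kappa\iota^4)$ of EGD, Theorem 2 raises the exponent from $O(N\iota)$ to $\Omega(Nm\sqrt\kappa\,\iota^4)$. This is a gain of order $\epsilon^{-7/4}\iota^3$. Under the hypotheses of Corollary 1, no further gain in order is possible for $N\lesssim d/(\kappa^2\iota^4)$. Larger populations enter the $N^{3/2}$ regime.

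Xue *et al.* [2021] also compare their bound with that for independent runs of PGD. We can compare the best algorithms of the two kinds. If $N$ independent copies of a $(1,T)$-algorithm succeed whenever one of them finds a solution, their optimal failure probability is $\delta_{\rm find}(1,T)^N$. Applying our results to $(1,T)$ and $(N,T)$ gives the following.

**Remark 1.** *For finding a solution, interaction between individuals multiplies the optimal failure exponent*

*(1) by $1+o(1)$, under the hypotheses of Theorem 4;*

*(2) by $\Theta(\sqrt N)$, under the hypotheses of Corollary 1, when $T\ge md/\kappa$ and $NT\le c\,md$.*

## 5 Conclusion

We have determined the optimal failure exponent of population-based gradient methods, for small $\epsilon$, high dimension and $T\gtrsim m\sqrt\kappa\log d$. The exponent is linear in the population size at first. It grows as $N^{3/2}$ once the population can afford to share a useful Hessian estimate, and it is infinite once $NT\ge Cmd$.

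Two restrictions remain. Our lower bound covers the whole range of $Q$ only when $d/\log d\gtrsim m$, because each saddle point uses $O(\log d)$ coordinates of its own. FEGD relies on exact gradients and exact arithmetic, so it establishes a query bound and is not meant as a practical method. It would be interesting to find the optimal exponent in lower dimension, and with the inexact gradients that arise in reinforcement learning.

## References

[Adil *et al.*, 2025] D. Adil, B. Bullins, A. Sidford, and C. Zhang. Balancing gradient and Hessian queries in non-convex optimization. arXiv:2510.20786, 2025.

[Braverman *et al.*, 2020] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In *COLT*, 2020.

[Carmon *et al.*, 2018] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Accelerated methods for nonconvex optimization. *SIAM Journal on Optimization*, 28(2), 2018.

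[Carmon *et al.*, 2020] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

[Davidson and Szarek, 2001] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

[Doikov *et al.*, 2023] N. Doikov, E. M. Chayti, and M. Jaggi. Second-order optimization with lazy Hessians. In *ICML*, 2023.

[Dragomir *et al.*, 2026] R.-A. Dragomir, X. Jiang, B. Sun, and N. Boumal. A practical randomized trust-region method to escape saddle points in high dimension. arXiv:2603.15494, 2026.

[Jin *et al.*, 2017] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. In *ICML*, 2017.

[Kuczyński and Woźniakowski, 1992] J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM Journal on Matrix Analysis and Applications*, 13(4), 1992.

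[Royer *et al.*, 2020] C. W. Royer, M. O'Neill, and S. J. Wright. A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization. *Mathematical Programming*, 180, 2020.

[Simchowitz *et al.*, 2018] M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *STOC*, 2018.

[Tropp, 2022] J. A. Tropp. Randomized block Krylov methods for approximating extreme eigenvalues. *Numerische Mathematik*, 150, 2022.

[Wu *et al.*, 2026] W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Gradient-Hessian query tradeoffs: Matching lower bounds in logarithmic dimension. arXiv:2610.22208, 2026.

[Xue *et al.*, 2021] K. Xue, C. Qian, L. Xu, and X. Fei. Evolutionary gradient descent for non-convex optimization. In *IJCAI*, 2021.

[Zhang and Li, 2021] C. Zhang and T. Li. Escape saddle points by a simple gradient-descent based algorithm. In *NeurIPS*, 2021.

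[Zhang *et al.*, 2026] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245, 2026.

[Zhou, 2026] D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.

[Zhou *et al.*, 2025] H. Zhou, A. Han, A. Takeda, and M. Sugiyama. The adaptive complexity of finding a stationary point. In *COLT*, 2025.
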